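\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\Large\bf Independent Boltzmann Q-Learners on Separated Timescales Match the Best Deterministic Reactive Team Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent Q-learners can fail to coordinate even in small games with a common reward. Goll, Heitzig and Barfuss showed that incremental Boltzmann Q-learning has long metastable phases, and that its dynamics depend on the discount factor even in a single-state environment. We prove that for sufficiently patient agents this metastability acts as a global search over policies.
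Consider any finite team with finite observation and action sets and a common reward in $[0,1]$, in an arbitrary partially observable environment. There is one fixed sequence of hyperparameter triples such that unmodified Q-learners using distinct, sufficiently late terms of it almost surely earn, on long-run average, nearly any reward that a deterministic reactive joint policy guarantees from every state. If each agent runs its own copy of one randomised hyperparameter schedule, the loss is zero. In fully observed, communicating finite Markov games this is the centralised optimum. In general-sum normal-form games the most patient learner nearly earns at least a commitment value, which for two agents is the pessimistic pure Stackelberg payoff.
The proofs rest on a bound for one learner that is uniform over environments and assumes no ergodicity, recurrence or Markov property of its observations. The required timescales are extremely long, and teams sharing one fixed triple are not covered.
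\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} keeps a table of action values and, after each step, revises the one entry it has just used. In a Markov decision process this suffices to find an optimal policy. The simplest way to carry the method to Multi-Agent Reinforcement Learning (MARL) is to give every agent its own table and let it ignore the others \cite{tan}. The guarantee is then lost, because what each agent observes is neither stationary nor Markovian. It is lost even when all agents receive the same reward. In the climbing game of Claus and Boutilier \cite{claus}, two independent learners with three actions each typically settle on a suboptimal joint action, and many algorithms have been designed to repair such failures \cite{matignon}.

Much of what is known about the dynamics comes from deterministic approximations \cite{tuyls,barfuss}. Goll, Heitzig and Barfuss \cite{goll} pointed out that the usual ones update all entries at once, which removes the discount factor from single-state problems. In their corrected model, and in the algorithm itself, a rarely played action keeps a stale value. This produces metastable phases lasting millions of steps. They regard such behaviour as a defect when Q-learning is used as a numerical tool. They also name robust guarantees under non-stationarity as the underlying open problem, and suggest studying partially observable games and the role of noise.

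We show that the same metastability, together with the sampling noise, yields such a guarantee. Throughout, rewards lie in $[0,1]$ and each agent has finitely many observations and actions. The benchmark is the average reward that a \emph{reactive policy}, a deterministic map from observations to actions, guarantees from every state of the environment. Our results are the following.
\begin{enumerate}
\item With small temperature, smaller learning rate and discount factor close enough to one, a single learner nearly matches this benchmark. The bound is uniform over all environments in which the benchmark is achieved within a given horizon (Theorem~\ref{thm:single}). In particular, the environment may contain other learners.
\item A team of such learners, with suitably separated constant hyperparameters, nearly matches the best \emph{joint} reactive policy (Theorem~\ref{thm:team}). The loss bound does not depend on the number of agents. No agent needs to observe another's actions or to communicate.
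\item With one randomised hyperparameter schedule, the same for all agents and all games, the loss is almost surely zero (Theorem~\ref{thm:exact}).
\item In general-sum normal-form games, again with separated hyperparameters, the most patient learner nearly secures the value of moving first (Theorem~\ref{thm:commit}).
\end{enumerate}
These statements concern long-run average reward. They do not assert that the tables converge, and they give no practical learning time.

Section~\ref{sec:background} fixes the setting, reviews earlier guarantees and identifies a restriction of the deterministic model that the algorithm does not share. Section~\ref{sec:results} states the results, derives the multi-agent theorems and explains the mechanism. Section~\ref{sec:discussion} discusses limitations. Theorem~\ref{thm:single} is proved in the appendix.

\section{Background and Problem}\label{sec:background}

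\subsection{Independent Q-Learning in an Arbitrary Environment}

An \emph{environment} for $N$ agents has an arbitrary measurable state space. Agent $i$ has a finite action set $\cA^i$ and sees a measurable function $o^i_t$ of the state $s_t$, with values in a finite set $\cO^i$. Given the state and the joint action, a fixed kernel draws the rewards $r^i_t\in[0,1]$ and the next state. The state may encode the whole history, so noisy sensors, finite memories and adaptive opponents are included. The agents form a \emph{team} if all rewards are equal.

We drop the index $i$ when discussing one agent. A pair $e=(o,a)$ is an \emph{entry}, and $e_t=(o_t,a_t)$ is the entry played at time $t$. A \emph{learner} with learning rate $\alpha\in(0,1)$, discount factor $\gamma\in[0,1)$ and temperature $T\in(0,1]$ chooses action $a$ with probability
\begin{equation}
\pi_t(a)=\frac{\exp[Q_t(o_t,a)/T]}{\sum_{b\in\cA}\exp[Q_t(o_t,b)/T]},
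\end{equation}
independently of the other agents given the past. It then changes only the played entry:
\begin{equation}\label{eq:update}
Q_{t+1}(e_t)=(1-\alpha)Q_t(e_t)+\alpha\Big[r_t+\gamma\max_{b\in\cA}Q_t(o_{t+1},b)\Big].
\end{equation}
A table is \emph{admissible} if its values lie in $[0,1/(1-\gamma)]$. The update preserves admissibility, and we always start from admissible tables. With one observation, this is the algorithm studied in \cite{goll}.

Suppose that each agent either follows a reactive policy $\sigma^i:\cO^i\to\cA^i$ or is a learner. We say that this arrangement \emph{secures $\rho$ within $H$} for a given agent if
\begin{equation}
\frac1H\,\E\sum_{t<H}r_t\ \ge\ \rho
\qquad\text{from every state and all admissible tables.}
\end{equation}
The state and the tables together form a Markov chain. Hence an arrangement that secures $\rho$ within $H$ also secures it within every multiple of $H$. The strong law for martingales, applied to blocks of length $H$, then gives
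\begin{equation}\label{eq:as}
\liminf_{n\to\infty}\frac1n\sum_{t<n}r_t\ge\rho\qquad\text{almost surely.}
\end{equation}

For a team, let $\rho^*$ be the supremum of all $\rho$ that some joint reactive policy secures within some $H$. If the state space is finite, then
\[
\rho^*=\max_{\sigma}\min_{s}\ (\text{long-run expected average reward of $\sigma$ from $s$}).
\]
In a repeated normal-form team game, $\rho^*$ is the largest expected payoff. In a communicating finite Markov game whose state all agents observe, it is the optimal average reward of a central controller. Indeed, that reward is independent of the initial state and is attained by a deterministic stationary policy \cite[Chapters 8--9]{puterman}.

\subsection{Previous Guarantees}

\paragraph{Non-Markovian environments}
Under ergodicity assumptions and with vanishing learning rates, Q-learning converges to the solution of an averaged decision process \cite{singh,kara}. The resulting policy need not be the best reactive one. Dong, Van Roy and Zhou \cite{dong} analyse an optimistic variant in general environments. Their loss bound involves a distortion term, which measures how far the observation is from determining the optimal action values. Our horizon $H$ is a one-sided relative of their reward averaging time. Eberhard, Vernade and Muehlebach \cite{eberhard} treat reactive policies with a modified algorithm under structural assumptions. Competing with what a policy would earn if followed persistently is the aim of \cite{farias,arora}, whose algorithms enforce persistence by design.

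\paragraph{Teams}
Optimal team play has been obtained by changing the algorithm. Examples are optimistic updates in deterministic environments \cite{lauer}, moods or aspiration levels \cite{marden,yongacoglu}, and combinations with log-linear learning \cite{donmez}. The idea of putting agents on different timescales is taken from Leslie and Collins \cite{leslie03,leslie05}. They use it to obtain convergence to smoothed equilibria in certain classes of normal-form games.

\paragraph{Stale values}
Banchio and Mantegazza \cite{banchio} trace spontaneous collusion to unequal update frequencies. Dolgopolov \cite{dolgopolov} shows that, as the temperature vanishes, Boltzmann exploration can make cooperation stochastically stable in the Prisoner's Dilemma. Xu and Zhao \cite{xu} show that vanishing $\varepsilon$-greedy exploration selects the Nash equilibrium in Bertrand-style games. The observation that a gap between $Q$-values is an exponential barrier comes from this line of work and from \cite{goll}. The reading of a slowly moving value as an aspiration level goes back to models such as \cite{karandikar}.

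\subsection{A Restriction of the Deterministic Model}

For one observation, the model of \cite{goll} replaces \eqref{eq:update} by its conditional mean,
\begin{equation}\label{eq:model}
Q_{t+1}(a)=Q_t(a)+\alpha\pi_t(a)\Big[\bar r_t(a)+\gamma\max_bQ_t(b)-Q_t(a)\Big],
\end{equation}
where $\bar r_t(a)\in[0,1]$ is the expected reward of $a$ against the opponent's current policy.

\begin{proposition}\label{prop:model}
Let $\cA=\{C,D\}$ and $\alpha\le T$, and suppose $\bar r_t(D)\ge\bar r_t(C)$ for all $t$. If $Q_0(D)\ge Q_0(C)$, then \eqref{eq:model} gives $\pi_t(C)\le1/2$ for all $t$, whatever the value of $\gamma$.
\end{proposition}

\begin{proof}
Suppose $\Delta=Q_t(D)-Q_t(C)\ge0$, and put $v=(1-\gamma)Q_t(D)\in[0,1]$. Omitting the time index, the next difference is
\[
\Delta+\alpha\big[\pi(C)(\bar r(D)-\bar r(C))+(\pi(D)-\pi(C))(\bar r(D)-v)-\pi(C)\Delta\big].
\]
Since $\pi(D)-\pi(C)=\tanh(\Delta/2T)\le\Delta/2T$, this is at least $\Delta(1-\alpha/2T-\alpha/2)\ge0$.
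\end{proof}

In the model, then, a learner that starts indifferent never comes to prefer cooperation in the Prisoner's Dilemma, against any opponent. We will see that at the same hyperparameters the algorithm can cooperate nearly all the time.

\section{Guarantees for Patient Independent Q-Learning}\label{sec:results}

\subsection{One Learner}

\begin{theorem}\label{thm:single}
There is a finite constant $C=C(|\cO|,|\cA|,H,\alpha,T)$ with the following property. For every $\gamma\in[0,1)$ and every single-agent environment in which some reactive policy secures $\rho$ within $H$, the learner secures
\begin{equation}\label{eq:main}
\rho-T\ln|\cA|-\frac{3\alpha H^2}{T}-C(1-\gamma)
\end{equation}
within every integer $n\ge\exp\big[1/((1-\gamma)T)\big]$.
\end{theorem}

Nothing is assumed about what happens under other policies. An observation may be absent for arbitrarily long periods and reappear at a moment chosen by an adversary who knows the table. Two features matter for MARL: the constant does not depend on the environment, and the conclusion has the same form as the hypothesis. The theorem can therefore be applied to one agent after another.

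To do so, we fix a sequence of hyperparameters once and for all. Put $H_1=1$ and $\gamma_0=0$. Given $H_j$, choose first $T_j$, then $\alpha_j$, then $\gamma_j\in(\gamma_{j-1},1)$, so that for $H=H_j$ the three losses in \eqref{eq:main} sum to at most $2^{-j}$ whenever $|\cO|,|\cA|\le j$. Let $H_{j+1}$ be a multiple of $(j+1)H_j$ that is at least $\exp[1/((1-\gamma_j)T_j)]$. Note that $j!$ divides $H_j$.

A learner using $(\alpha_j,\gamma_j,T_j)$ has \emph{rank} $j$. For $|\cO|,|\cA|\le j$, Theorem~\ref{thm:single} says:
\begin{equation}\label{eq:step}
\begin{gathered}
\text{if a reactive policy secures $\rho$ within $H_j$,}\\
\text{then a learner of rank $j$ secures $\rho-2^{-j}$ within $H_{j+1}$.}
\end{gathered}
\end{equation}

\paragraph{Example}
Take the Prisoner's Dilemma of \cite{goll}, with its payoffs $3,0,5,1$ divided by five. Let a learner of rank $j\ge2$ with a single observation face tit-for-tat. Constant cooperation secures $\frac35(1-1/H_j)$ within $H_j$. If $x_t$ indicates that the learner cooperates, then for $t\ge1$
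\[
5r_t=1-x_t+4x_{t-1}-x_tx_{t-1}\le2-2x_t+3x_{t-1}.
\]
By \eqref{eq:step} and \eqref{eq:as}, its lower limiting frequency of cooperation is almost surely at least $1-3/H_j-5\cdot2^{-j}$. Since $\alpha_j\le T_j$, Proposition~\ref{prop:model} shows that the deterministic model, started from the zero table, predicts at most $1/2$.

\subsection{Teams}

\begin{theorem}\label{thm:team}
Suppose that a joint reactive policy of a team secures $\rho$ within $H$. Let $J$ be an integer at least as large as $H$ and all $|\cO^i|$ and $|\cA^i|$. If the agents are independent learners with distinct ranks in $[J,M]$, they secure $\rho-2^{1-J}$ within $H_{M+1}$. In particular, from every state and all admissible tables,
\[
\liminf_{n\to\infty}\frac1n\sum_{t<n}r_t\ \ge\ \rho-2^{1-J}\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Let $\sigma$ be the joint policy, and number the agents so that their ranks satisfy $j_1>\dots>j_N$. In arrangement $k$, each agent $i<k$ follows $\sigma^i$ and each agent $i\ge k$ learns. Put $\rho_k=\rho-\sum_{i\ge k}2^{-j_i}$ and $j_{N+1}=J-1$. We show by downward induction that arrangement $k$ secures $\rho_k$ within $H_{j_k+1}$.

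For $k=N+1$ this holds because $H$ divides $H_J$. Assume it for $k+1$. Form a single-agent environment for agent $k$ in which the agents $i<k$ follow $\sigma^i$ and the agents $i>k$ learn. Its state consists of the original state and the admissible tables of the agents $i>k$. In this environment $\sigma^k$ secures $\rho_{k+1}$ within $H_{j_{k+1}+1}$, and hence within its multiple $H_{j_k}$. Now \eqref{eq:step} gives the claim for $k$.

Finally, $\sum_i2^{-j_i}\le2^{1-J}$, and $H_{j_1+1}$ divides $H_{M+1}$.
\end{proof}

For a repeated team game, including the climbing game and its versions with random rewards, one can take $H=1$. In general, Theorem~\ref{thm:team} needs a bound on $H$ and an assignment of distinct ranks. Both requirements, and the remaining loss, disappear if the hyperparameters vary slowly.

Put $L_l=H_{(l+1)^3}$. Fix times $0=t_1<t_2<\cdots$ such that $L_l$ divides $t_{l+1}-t_l$ and $t_{l+1}\ge L_{l+1}^2$. Under the \emph{universal schedule}, an agent starts from the zero table. At time $t_l$ it privately draws a rank uniformly from $\{l^3,\dots,(l+1)^3-1\}$, and it keeps this rank until time $t_{l+1}$. Its table is never reset. The schedule depends neither on the environment, nor on the number of agents, nor on anything the agent observes.

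\begin{theorem}\label{thm:exact}
If all members of a team are independent learners following the universal schedule from time $0$, then from every initial state
\[
\liminf_{n\to\infty}\frac1n\sum_{t<n}r_t\ \ge\ \rho^*\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
The probability that two agents draw the same rank at time $t_l$ is at most $N^2/(3l^2)$. By the Borel--Cantelli lemma, the ranks are almost surely distinct for all large $l$. Condition on a sequence of draws with this property. Discount factors only increase, so the tables remain admissible.

Cut $[t_l,t_{l+1})$ into blocks of length $L_l$, and fix $\rho<\rho^*$. By Theorem~\ref{thm:team}, for all large $l$ each such block has conditional expected average reward at least $\rho$, given the past. For $l\ge2$, a block of length $L$ ending at time $t$ satisfies $L\le\sqrt t$. Summing over these blocks,
\[
\sum L^2/t^2\le\sum L/t^{3/2}\le\sum_{n\ge1}n^{-3/2}<\infty .
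\]
The strong law for martingales gives a lower limit of at least $\rho$ along the ends of blocks. Since $L/t\to0$, the same holds along all times. Now let $\rho\uparrow\rho^*$ along a sequence.
\end{proof}

\subsection{General-Sum Games}

Consider a repeated normal-form game with payoffs $R^i(\mathbf a)\in[0,1]$ and one observation per agent. Extend $R^i$ linearly to distributions over joint actions. For each initial segment $p=(a^1,\dots,a^{k-1})$ we define a set $\Delta(p)$ of distributions over the joint actions that extend $p$. For a complete joint action, $\Delta(\mathbf a)$ contains only the point mass at $\mathbf a$. Otherwise,
\[
\operatorname{val}(p)=\max_{a^k}\ \min_{\mu\in\Delta(p,a^k)}R^k(\mu),
\qquad
\Delta(p)=\{\mu:\ R^k(\mu)\ge\operatorname{val}(p)\}.
\]
These sets are compact and non-empty. The recursion is a cautious form of backward induction, in which each agent relies only on the next agent's guarantee.

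\begin{theorem}\label{thm:commit}
For every such game and every $\eta>0$ there is a $J$ such that, if the agents are independent learners with ranks $j_1>\dots>j_N\ge J$, then
\[
\liminf_{n\to\infty}\frac1n\sum_{t<n}r^1_t\ \ge\ \operatorname{val}(\varnothing)-\eta\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Put $j_{N+1}=J-1$. Write $o(1)$ for terms that vanish as $J\to\infty$, uniformly in the ranks and the initial tables. Suppose the agents $i<k$ constantly play $p$ and the others learn. We claim that the expected empirical distribution $\mu$ of the first $H_{j_k+1}$ joint actions is within $o(1)$ of $\Delta(p)$.

This is clear for $k=N+1$. If it holds for $k+1$, the constant action attaining $\operatorname{val}(p)$ secures $\operatorname{val}(p)-o(1)$ for agent $k$ within $H_{j_k}$. By \eqref{eq:step}, $R^k(\mu)\ge\operatorname{val}(p)-o(1)$, and compactness gives the claim for $k$. Take $k=1$ and apply \eqref{eq:as}.
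\end{proof}

For two agents, $\Delta(a^1)$ consists of the mixtures of best replies to $a^1$. Thus $\operatorname{val}(\varnothing)$ is the pure Stackelberg payoff with ties broken against the leader. Fudenberg and Levine \cite{fudenberg} obtained this bound for a patient rational player through reputation. Here it arises without beliefs or observation of the opponent.

For any $N$, suppose that one joint action $\mathbf a^*$ uniquely maximises every agent's payoff, as in the Stag Hunt. Then $\operatorname{val}(\varnothing)=R^1(\mathbf a^*)$. The lower limiting frequency of $\mathbf a^*$ therefore tends to one as $J\to\infty$, however risky $\mathbf a^*$ is.

\subsection{Cause of the Guarantee}

The following picture guides the proof but is not part of it. For $\gamma$ near one, the quantity $(1-\gamma)\max_aQ(o,a)$ moves slowly and acts as an aspiration level. Suppose it equals $\theta<\rho$, and the agent happens to follow the good policy for a while. The entries in use then rise towards $\rho/(1-\gamma)$, while the others stay near $\theta/(1-\gamma)$. The agent is now in a metastable phase whose length is roughly
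\[
\exp\Big[\frac{\rho-\theta}{(1-\gamma)T}\Big].
\]
If the entries of the good policy start near the top, the necessary streak is unlikely, but its probability does not vanish as $\gamma\to1$. Such phases can then dominate the time average. The model \eqref{eq:model} contains the phases but not the streaks.

The difficulty is that the good policy's own entries may be stale, at different depths and at observations that are rarely seen. The proof handles this by induction on the size of the table. If an entry outside the good policy is among the lowest, we forbid it by a change of measure and show that the forbidden play is, with fixed probability, delayed for a long time. Otherwise we set aside the observation that holds the lowest entry, and a potential function pays for the wait until that entry is refreshed.

\section{Discussion and Conclusion}\label{sec:discussion}

Independent Q-learning needs no change to its update or exploration rule in order to match the best reactive joint policy in the long run. Suitable hyperparameters suffice, even under partial observability. The discount factor also acquires a definite role in single-state problems: it makes the agent persist with rewarding actions long enough for the rest of the system to respond.

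There are three main limitations. First, the bounds are not efficient. The constant in Theorem~\ref{thm:single} is exponentiated once for each table entry, and the horizons $H_j$ grow accordingly. Efficiency cannot be expected in full generality, since finding the best reactive policy is NP-hard even for one agent in a known finite environment \cite{littman}. Our bounds are nevertheless unlikely to be sharp.

Second, the benchmark is deterministic. Randomised reactive policies can do better in partially observable environments, and we prove nothing about matching them.

Third, the agents use different hyperparameters. No shared fixed triple can give a guarantee that is independent of $N$, as the one in Theorem~\ref{thm:team} is. To see this, take two actions per agent and a reward of one only when everybody chooses the first. Each agent chooses the second with conditional probability at least $\frac12\exp[-1/((1-\gamma)T)]$, so the expected reward tends to zero as $N$ grows. We leave open whether a shared triple suffices when it may depend on the game.

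\section*{Appendix}
\appendix

\section{Restricted Runs}\label{app:runs}

Fix a reactive policy $\sigma$ that secures $\rho$ within $H$. The letter $C$ denotes positive finite constants that depend only on $|\cO|,|\cA|,H,\alpha,T$ and may change from line to line. Put
\[
\delta=\frac{2\alpha H^2}{T},\qquad \rho'=\rho-\delta,\qquad \bar x=\frac{\rho'}{1-\gamma},\qquad \omega=e^{-\bar x/T}.
\]
We may assume $\rho'>0$, since otherwise \eqref{eq:main} is negative. Then $\delta<1$, and so $\alpha<1/2$.

Let $f_k(s)\in[0,k]$ be the expected reward of $k$ steps of $\sigma$ from $s$, and put $h(s)=\frac1H\sum_{k<H}f_k(s)\in[0,(H-1)/2]$. After one step of $\sigma$ from $s$,
\[
\E[r+h(s')]=\frac1H\sum_{k=1}^Hf_k(s)=h(s)+\frac{f_H(s)}H\ge h(s)+\rho .
\]
Let $\cF_t$ be the information just before $a_t$ is chosen, and let $\cG_t$ also contain $a_t$. Write $h_t=h(s_t)$ and $D_t=r_t-\rho'+h_{t+1}-h_t$. Then $|D_t|\le H$, and given $\cG_t$ the variable $D_t$ lies in an interval of length $H$. Moreover,
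\begin{equation}\label{eq:surplus}
\E[D_t\mid\cG_t]\ge\delta\qquad\text{on }\{a_t=\sigma(o_t)\}.
\end{equation}

Call the entries $(o,\sigma(o))$ \emph{targets} and all other entries \emph{rivals}. The induction needs a class of processes that is closed under deleting entries. A \emph{run} is an adapted process of states, actions and rewards in which, given $\cG_t$, the environment responds according to its kernel. It is equipped with:
\begin{itemize}
\item a bounded $(\cF_t)$-stopping time $\tau$;
\item an $\cF_0$-measurable set $B\subseteq\cO$ of \emph{tracked} observations and an $\cF_0$-measurable \emph{floor} $y\ge0$;
\item adapted sets $E_t\subseteq B\times\cA$ of \emph{live} entries, non-increasing for $t<\tau$, which contain the targets of all tracked observations;
\item adapted non-negative numbers $Q_t(e)$ and $v_t$.
\end{itemize}
We require the following, almost surely, for $t<\tau$.
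\begin{enumerate}
\item[(R1)] If $o_t\in B$, then $v_t$ is the largest value of a live entry at $o_t$, and $a_t$ has the Boltzmann distribution restricted to these entries. If $o_t\notin B$, then $v_t$ and the law of $a_t$ are unrestricted.
\item[(R2)] If $t+1<\tau$, then $Q_{t+1}(e)=Q_t(e)$ for $e\ne e_t$. If also $o_t\in B$, then
\[
Q_{t+1}(e_t)\ge(1-\alpha)Q_t(e_t)+\alpha(r_t+\gamma z_t).
\]
Here $z_t=\max\{Q_t(o_{t+1},a):(o_{t+1},a)\in E_{t+1}\}$ if $o_{t+1}\in B$, and $z_t=v_{t+1}$ otherwise.
\item[(R3)] Every live rival $e$ has $Q_t(e)\ge y$.
\end{enumerate}
The actual learner is a run with $B=\cO$, all entries live and $y=0$.

For $o\in B$ let $X_t(o)=\min\{Q_t(o,\sigma(o)),\bar x\}$. Let $m_t=\min_{o\in B}X_t(o)$, with $m_t=\bar x$ if $B$ is empty. Let $q_t$ be the smallest value of a live rival, with $q_t=\infty$ if there is none. Finally, define
\[
w_t=e^{-v_t/T},\qquad c_t=\omega+w_t\one\{o_t\notin B\}.
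\]
We call $c_t$ the \emph{cost}, and write $\E_\nu$ for expectation given $\cF_\nu$. The central estimate says that low values are rare.

\begin{proposition}\label{prop:key}
For every $k$ there is a finite $C_k$, depending only on $k,|\cO|,|\cA|,H,\alpha,T$, such that every run with $|E_0|\le k$ satisfies
\[
\E_0\sum_{t<\tau}w_t\le C_k\Big(e^{-y/T}+e^{-m_0/T}+\E_0\sum_{t<\tau}c_t\Big).
\]
\end{proposition}

\section{A Potential for the Target Entries}\label{app:potential}

Consider a run with $B\neq\emptyset$. Its \emph{location} is $\ell_t=o_t$ if $o_t\in B$ and $a_t=\sigma(o_t)$. Otherwise $\ell_t=\partial$, a symbol outside $B$. When $\ell_t=\partial$, put $b_t=v_t$ if $o_t\notin B$, and $b_t=Q_t(e_t)$ if $o_t\in B$.

Let $\kappa_t(o)=1-\alpha\one\{o=\ell_t\}$ and $\kappa_t(S)=\sum_{o\in S}\kappa_t(o)$. For $S\subseteq B$ and $x\in\mathbb R$, define
\[
F_t(S,x)=\sum_{o\in S}\kappa_t(o)\big(x-X_t(o)\big)+H\kappa_t(S)^2-\alpha h_t\one\{\ell_t\in S\}.
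\]
The weights $\kappa_t$ make the bootstrap terms cancel for moves inside $S$. The quadratic term makes a maximising set $S$ well separated in value from its complement. With $\lambda=2/T$ and $\eta_t=\alpha(D_t-\alpha)$, put
\begin{align*}
\Phi_t&=\int_{\mathbb R}e^{-\lambda x}\max_{S\subseteq B}F_t(S,x)\,dx,\\
\widehat\Phi_{t+1}&=\int_{\mathbb R}e^{-\lambda x}\max_{S\subseteq B}\big[F_t(S,x)-\eta_t\one\{\ell_t\in S\}\big]\,dx .
\end{align*}

\begin{lemma}\label{lem:potential}
For $t<\tau$ the following hold.
\begin{enumerate}
\item[(a)] Both $\Phi_t$ and $\widehat\Phi_{t+1}$ lie between $C^{-1}e^{-\lambda m_t}$ and $Ce^{-\lambda m_t}$.
\item[(b)] If $\ell_t=\partial$, then $\widehat\Phi_{t+1}=\Phi_t$. Otherwise $\E[\widehat\Phi_{t+1}\mid\cG_t]\le\Phi_t-C^{-1}e^{-\lambda X_t(\ell_t)}$.
\item[(c)] If $t+1<\tau$, then $\Phi_{t+1}\le\widehat\Phi_{t+1}+C\omega^2+Ce^{-\lambda b_{t+1}}\one\{\ell_{t+1}=\partial\}$.
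\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both maxima are at most $|\cO|(x-m_t+C)_+$. Using the empty set and a singleton that attains $m_t$, both are at least $\frac12(x-m_t-C)_+$. Now integrate.

(b) The first statement is immediate. Suppose $\ell_t=o\in B$. Let $\Gamma^+(x)$ and $\Gamma^-(x)$ be the maxima of $F_t(S,x)$ over the sets that do and do not contain $o$. Expanding the square gives
\[
\Gamma^+(x)=(1-\alpha)(x-X_t(o))+H(1-\alpha)^2-\alpha h_t+\Gamma^-\big(x+2H(1-\alpha)\big).
\]
The function $\Gamma^-$ is convex with slopes in $[0,|\cO|]$. Hence $\mu=\Gamma^+-\Gamma^-$ equals $(1-\alpha)(x-X_t(o))$ plus a continuous non-decreasing function bounded in absolute value by $C$. Its inverse $\psi$ is therefore increasing and $2$-Lipschitz, with $|\psi(0)-X_t(o)|\le C$.

For either sign of $\eta$ we have $(\mu-\eta)_+-\mu_+=-\int_0^\eta\one\{\mu>\xi\}\,d\xi$. Consequently,
\[
\widehat\Phi_{t+1}-\Phi_t=-\frac1\lambda\int_0^{\eta_t}e^{-\lambda\psi(\xi)}\,d\xi
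\le\frac{e^{-\lambda\psi(0)}}{2\lambda^2}\big(e^{-2\lambda\eta_t}-1\big).
\]
Here we used $\psi(\xi)\le\psi(0)+2\xi$ for $\xi\ge0$, and the reverse inequality for $\xi\le0$. By \eqref{eq:surplus} and Hoeffding's lemma,
\[
\E[e^{-2\lambda\eta_t}\mid\cG_t]\le\exp\Big[-\frac{4\alpha}T\Big(\delta-\alpha-\frac{\alpha H^2}{2T}\Big)\Big]\le\exp\Big[-\frac{2\alpha^2H^2}{T^2}\Big]<1 .
\]
This proves (b).

(c) Write $\ell=\ell_t$ and $\ell'=\ell_{t+1}$. If $\ell=\partial$, put $X'=X_t=X_{t+1}$. If $\ell\in B$, put $z=X_t(\ell')$ when $\ell'\in B$, and $z=\min\{b_{t+1},\bar x\}$ when $\ell'=\partial$. In this case let $X'$ agree with $X_t$ except that
\[
X'(\ell)=(1-\alpha)X_t(\ell)+\alpha(r_t-\rho'+z).
\]
Define $F'$ and $\Phi'$ like $F_{t+1}$ and $\Phi_{t+1}$, with $X'$ in place of $X_{t+1}$.

We first show that $\Phi_{t+1}\le\Phi'+C\omega^2$. Only $\ell\in B$ needs an argument. Step $t$ then changes no rival, so $z\le\min\{z_t,\bar x\}$ in every case. Thus $\gamma z_t\ge z-\rho'$, and (R2) gives $X_{t+1}(\ell)\ge\min\{X'(\ell),\bar x\}$. If $X'(\ell)\le\bar x$, monotonicity in $X$ yields $\Phi_{t+1}\le\Phi'$. Otherwise $X_{t+1}(\ell)=\bar x\ge X'(\ell)-\alpha$. A set maximising $F_{t+1}(\cdot,x)$ can then contain $\ell$ only if $x\ge\bar x-2H|\cO|$, since for smaller $x$ removing $\ell$ improves it. So the integrands satisfy
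\[
\max_SF_{t+1}(S,x)\le\max_SF'(S,x)+\alpha\one\{x\ge\bar x-2H|\cO|\},
\]
and the error integrates to $C\omega^2$.

Now fix $x$, let $S$ maximise $F'(\cdot,x)$, and put $d=F'(S,x)-F_t(S,x)$. There are four cases.
\begin{itemize}
\item \emph{$\ell\notin S$ and $\ell'\notin S$.} Then $d=0$.

\item \emph{$\ell\in S$ and $\ell'\in S$.} If $\ell'\ne\ell$, then $d=-\alpha D_t$. If $\ell'=\ell$, then $d=-\alpha D_t+\alpha^2(r_t-\rho')$. In both cases $d\le-\eta_t$.

\item \emph{$\ell\notin S$ and $\ell'\in S$.} Then
\[
d=-\alpha\big[x-X_t(\ell')+H(2|S|-\alpha)+h_{t+1}\big].
\]
Comparing $S$ with $S\setminus\{\ell'\}$ gives $(1-\alpha)[x-X_t(\ell')+H(2|S|-1-\alpha)]\ge\alpha h_{t+1}\ge0$. Hence $d\le0$.

\item \emph{$\ell\in S$ and $\ell'\notin S$.} Then
\[
d=-\alpha D_t+\alpha\big[x-z+H(2|S|-\alpha)+h_{t+1}\big].
\]
If $\ell'\in B$, comparing $S$ with $S\cup\{\ell'\}$ gives $(1-\alpha)[x-z+H(2|S|+1-\alpha)]\le\alpha h_{t+1}$. The bracket in $d$ is then at most $-H+h_{t+1}/(1-\alpha)\le0$. If $\ell'=\partial$, that bracket is at most $(x-z+C)_+$.
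\end{itemize}
In all cases,
\[
d\le-\eta_t\one\{\ell\in S\}+\alpha(x-z+C)_+\one\{\ell\in B,\ \ell'=\partial\}.
\]
Integrate against $e^{-\lambda x}$. The last term, when present, contributes $Ce^{-\lambda z}\le C\omega^2+Ce^{-\lambda b_{t+1}}$.
\end{proof}

Taking a square root of $\Phi_t$ discounts the errors caused by rivals far above the lowest target. Define the \emph{gain} $g_t=e^{-(2X_t(\ell_t)-m_t)/T}$ if $\ell_t\in B$, and $g_t=0$ otherwise.

\begin{lemma}\label{lem:drift}
Every run with $B\ne\emptyset$ and $\tau\ge1$ satisfies
\[
\E_0\Big[e^{-m_{\tau-1}/T}+\sum_{t<\tau}g_t\Big]
\le C\Big(e^{-m_0/T}+\E_0\sum_{t<\tau}\big[c_t+w_t\min\{1,e^{-(q_t-m_t)/T}\}\big]\Big).
\]
\end{lemma}

\begin{proof}
Put $\Psi_t=\Phi_t^{1/2}$ and $\widehat\Psi_t=\widehat\Phi_t^{1/2}$. Concavity and Lemma~\ref{lem:potential}(a,b) give $\E[\widehat\Psi_{t+1}\mid\cG_t]\le\Psi_t-C^{-1}g_t$. Summing over $t<\tau$,
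\[
\E_0\Big[\widehat\Psi_\tau+C^{-1}\sum_{t<\tau}g_t\Big]\le\E_0\Psi_0+\E_0\sum_{0<t<\tau}(\Psi_t-\widehat\Psi_t).
\]
By part (a), $\widehat\Psi_\tau\ge C^{-1}e^{-m_{\tau-1}/T}$ and $\Psi_0\le Ce^{-m_0/T}$.

If $\Phi\le\widehat\Phi+\beta_1+\beta_2$ with $\beta_1,\beta_2\ge0$, then $\Phi^{1/2}-\widehat\Phi^{1/2}\le\beta_1^{1/2}+\min\{\beta_2^{1/2},\beta_2/\Phi^{1/2}\}$. Parts (a) and (c) therefore give, for $0<t<\tau$,
\[
\Psi_t-\widehat\Psi_t\le C\omega+Ce^{-b_t/T}\min\{1,e^{-(b_t-m_t)/T}\}\one\{\ell_t=\partial\}.
\]
If $o_t\notin B$, this is at most $Cc_t$. If $o_t\in B$, each live rival $e$ at $o_t$ has $Q_t(e)\ge q_t$ and is played with probability at most $w_te^{Q_t(e)/T}$. Given $\cF_t$, the last term then has expectation at most $Cw_t\min\{1,e^{-(q_t-m_t)/T}\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:induction}

If $B=\emptyset$, then $w_t\le c_t$. This settles $k=0$. Assume the statement for $k-1$, and consider a run with $|E_0|\le k$, $B\ne\emptyset$ and $\tau\ge1$. Write
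\[
Z=e^{-y/T}+e^{-m_0/T}+\E_0\sum_{t<\tau}c_t .
\]
Let $K\ge T\ln2$ be a constant to be chosen at the end. Call a time $t$ \emph{contested} if $q_t\le m_t+K$.

We divide $\{0,\dots,\tau-1\}$ into consecutive \emph{phases}, cutting off the last one at $\tau-1$. A phase starting at time $\nu$ has \emph{weight} $u=e^{-\min\{m_\nu,q_\nu\}/T}$ and is of one of two types.
\begin{itemize}
\item \emph{Type 1: $\nu$ is contested.} Call a live rival \emph{forbidden} at time $t$ if its value is at most $q_\nu$. The phase ends with the first step at which a forbidden entry is played.
\item \emph{Type 2: $\nu$ is not contested.} Let $o^*$ be the first tracked observation, in a fixed order, with $X_\nu(o^*)=m_\nu$. The next phase starts at the first $t>\nu$ such that $\ell_{t-1}=o^*$, or $t$ is contested, or $m_t\le m_\nu-T\ln2$.
\end{itemize}
Phases start at stopping times. Let $U_i$ be the expected total weight of the phases of type $i$, and let $W_i$ be the expected sum of $w_t$ over them, both given $\cF_0$. These quantities are finite because $\tau$ is bounded and all values are non-negative. We must bound $W_1+W_2$ by a constant multiple of $Z$.

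\paragraph{Phases of type 1}
Fix such a phase. For $\nu\le t<\tau$, let $\phi_t$ be the probability, given $\cF_t$, of playing a forbidden entry. Targets are never forbidden, so $\phi_t<1$. Define a new law $\widetilde{\mathbb P}$ by the density
\[
\prod_{\nu\le t<\tau}\frac{\one\{e_t\text{ is not forbidden}\}}{1-\phi_t}.
\]
This conditions each action on not being forbidden, and it leaves the environment's kernel unchanged. Put $\Lambda_t=\prod_{\nu\le j<t}(1-\phi_j)$. For every stopping time $\zeta\in[\nu,\tau]$ and every $\cF_\zeta$-measurable $Y\ge0$,
\begin{equation}\label{eq:tilt}
\E_\nu\big[Y\one\{\text{no forbidden play in }[\nu,\zeta)\}\big]=\widetilde\E_\nu[\Lambda_\zeta Y].
\end{equation}

Under $\widetilde{\mathbb P}$, remove the forbidden entries from the live sets, and recompute $v_t$ at tracked observations. Removed entries are not played and keep their values, so the live sets still do not increase. The numbers $z_t$ can only decrease, so (R2) is preserved. We obtain a run that starts at $\nu$, has floor $q_\nu$ and has at most $k-1$ live entries. It has the same costs, and its values satisfy $\widetilde w_t\ge w_t$. By the induction hypothesis, for every stopping time $\zeta\in[\nu,\tau]$,
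\begin{equation}\label{eq:ih}
\widetilde\E_\nu\sum_{\nu\le t<\zeta}\widetilde w_t\le C_{k-1}\Big(2u+\widetilde\E_\nu\sum_{\nu\le t<\zeta}c_t\Big).
\end{equation}

We use this twice. First, for $\xi\in(0,1)$ let $\zeta$ be the first $t$ with $\Lambda_t\le\xi$ or $t=\tau$. Integrating \eqref{eq:ih} over $\xi$ turns both sums into sums over $[\nu,\tau)$ weighted by $\Lambda_t$. By \eqref{eq:tilt},
\begin{equation}\label{eq:1a}
\E_\nu\sum_{t\in\text{phase}}w_t\le C_{k-1}\Big(2u+\E_\nu\sum_{t\in\text{phase}}c_t\Big).
\end{equation}

Second, let $\zeta$ be the first $t\ge\nu$ with $t=\tau$ or $\sum_{j=\nu}^tc_j>u$. This is a stopping time because $c_t$ is $\cF_t$-measurable. The right side of \eqref{eq:ih} is now at most $3C_{k-1}u$. By (R1),
\[
\frac1{1-\phi_t}\le1+|\cA|\,e^{q_\nu/T}\,\widetilde w_t ,
\]
and $u\le e^{(K-q_\nu)/T}$ because $\nu$ is contested. Jensen's inequality yields
\[
\widetilde\E_\nu\Lambda_\zeta\ge\exp\Big[-|\cA|e^{q_\nu/T}\,\widetilde\E_\nu\sum_{\nu\le t<\zeta}\widetilde w_t\Big]
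\ge\exp\big[-3|\cA|C_{k-1}e^{K/T}\big]=:p_0 .
\]
By \eqref{eq:tilt}, under the original law there is probability at least $p_0$ that no forbidden entry is played in $[\nu,\zeta)$. On this event, either $\zeta=\tau$ and the phase is the last one, or the phase contains time $\zeta$ and its cost exceeds $u$. By (R3), $u\le e^{(K-y)/T}$. Therefore
\begin{equation}\label{eq:1b}
p_0u\le\E_\nu\Big[\sum_{t\in\text{phase}}c_t+e^{(K-y)/T}\one\{\text{the phase is the last}\}\Big].
\end{equation}
Summing \eqref{eq:1b} and \eqref{eq:1a} over the phases of type 1 gives
\begin{equation}\label{eq:type1}
U_1\le p_0^{-1}e^{K/T}Z,\qquad W_1\le C_{k-1}(2U_1+Z).
\end{equation}

\paragraph{Phases of type 2}
Here $u=e^{-m_\nu/T}$. At every time $t$ of the phase,
\[
q_t>m_t+K\qquad\text{and}\qquad m_t>m_\nu-T\ln2 ,
\]
so $q_t\ge m_\nu$. Stop tracking $o^*$, remove its entries from the live sets and keep the numbers $v_t$. Condition (R2) is preserved. Indeed, a step from another observation to $o^*$ changes no entry at $o^*$, so for such a step $z_t=v_{t+1}$ already. The phase is thus a run with floor $m_\nu$, at most $k-1$ live entries and costs $c_t+w_t\one\{o_t=o^*\}$. Its initial value of $m$ is at least $m_\nu$.

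At each visit to $o^*$ during the phase, the target of $o^*$ has value at least $m_\nu$. It is therefore played with probability at least $w_t/(|\cA|u)$. It is played at most once in the phase, so
\[
\E_\nu\sum_{t\in\text{phase}}w_t\one\{o_t=o^*\}\le|\cA|u .
\]
Applying the induction hypothesis and summing over the phases gives
\begin{equation}\label{eq:W2}
W_2\le C_{k-1}\big((|\cA|+2)U_2+Z\big).
\end{equation}

It remains to bound $U_2$. We have $X_t(o^*)=m_\nu$ up to and including the first time $t\ge\nu$ at which the target of $o^*$ is played. Each phase of type 2 therefore falls under one of the following cases.
\begin{enumerate}
\item That target is played at the final time $t$ of the phase. Then $g_t=e^{-(2m_\nu-m_t)/T}\ge u/2$.
\item It is not played, and the phase is the last. Then $e^{-m_{\tau-1}/T}\ge u$.
\item It is not played, and a phase of type 1 follows. That phase starts with $m_t\le m_\nu$, so its weight is at least $u$.
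\item It is not played, and a phase of type 2 follows. That phase starts with $m_t\le m_\nu-T\ln2$, so its weight is at least $2u$.
\end{enumerate}
Summing over the phases,
\[
U_2\le\E_0\Big[2\sum_{t<\tau}g_t+e^{-m_{\tau-1}/T}\Big]+U_1+\tfrac12U_2 .
\]
No time in a phase of type 2 is contested. Lemma~\ref{lem:drift} thus gives
\begin{equation}\label{eq:U2}
U_2\le C\big(Z+W_1+e^{-K/T}W_2\big)+2U_1 ,
\end{equation}
where $C$ does not depend on $K$.

Choose $K\ge T\ln2$ so large that $C\,C_{k-1}(|\cA|+2)e^{-K/T}\le\frac12$. Insert \eqref{eq:U2} into \eqref{eq:W2} and move the term containing $W_2$ to the left. Together with \eqref{eq:type1}, this gives $W_1+W_2\le C_kZ$ for a constant $C_k\ge1$ with the stated dependence. \qed

\section{Proof of Theorem~\ref{thm:single}}

Write $\varepsilon=1-\gamma$, and let $n\ge e^{1/(\varepsilon T)}$, so that $n\omega\ge1$. Apply Proposition~\ref{prop:key} to the actual learner with $y=0$ and $\tau=n$. Here $v_t=\max_aQ_t(o_t,a)$ and $c_t=\omega$, so
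\[
\frac1n\,\E\sum_{t<n}e^{-v_t/T}\le C\Big(\frac2n+\omega\Big)\le3C\omega .
\]
By Jensen's inequality,
\begin{equation}\label{eq:level}
\frac\varepsilon n\,\E\sum_{t<n}v_t\ge\rho'-C\varepsilon .
\end{equation}

It remains to convert values into rewards. Let $\Sigma_t\in[0,|\cO||\cA|/\varepsilon]$ be the sum of all entries of $Q_t$. By \eqref{eq:update},
\begin{equation}\label{eq:account}
r_t=\frac{\Sigma_{t+1}-\Sigma_t}\alpha+Q_t(e_t)-\gamma\max_bQ_t(o_{t+1},b).
\end{equation}
The entropy of $\pi_t$ is at most $\ln|\cA|$, so
\[
\E[Q_t(e_t)\mid\cF_t]=T\ln\sum_ae^{Q_t(o_t,a)/T}+T\sum_a\pi_t(a)\ln\pi_t(a)\ge v_t-T\ln|\cA| .
\]
Moreover, $\max_bQ_t(o_{t+1},b)\le v_{t+1}+\alpha$. If $o_{t+1}\ne o_t$, this holds because step $t$ changes no entry at $o_{t+1}$. If $o_{t+1}=o_t$, it holds because the played entry falls by at most $\alpha\varepsilon v_t\le\alpha$. Finally,
\[
\sum_{t<n}(v_t-\gamma v_{t+1})=\varepsilon\sum_{t<n}v_t+\gamma(v_0-v_n)\ge\varepsilon\sum_{t<n}v_t-\frac1\varepsilon .
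\]
Summing \eqref{eq:account} and using \eqref{eq:level},
\[
\frac1n\,\E\sum_{t<n}r_t\ge\rho-\delta-\alpha-T\ln|\cA|-C\varepsilon-\frac{1+|\cO||\cA|/\alpha}{\varepsilon n}.
\]
We have $\delta+\alpha\le3\alpha H^2/T$. Since $n\ge e^{1/(\varepsilon T)}\ge1/(2\varepsilon^2T^2)$, the last term is at most $C\varepsilon$. No constant depends on $\gamma$, $\rho$, the environment, the initial state or the initial table. This proves \eqref{eq:main}. \qed

\end{document}
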